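# How Much Synchrony Does a Mean Field Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Temporal Mean Field (TMF) of Yang (2026) approximates a population of $N$ agents of whom only $B$ act per step. However, idle agents keep moving at random during the $N/B$ steps between their decisions, and only the few active agents damp this noise. We determine how large $B$ must be for the approximation to hold. If the passive dynamics are nonexpansive and have smoothness $s\ge1$, the worst-case error is, up to constants,
$$\min\Big\{1,\ \frac1{\sqrt B}+\frac{N^{1/(1+\min\{s,3\})}}{B}\Big\}.$$
The same rate is sharp for exploitability. There is thus a *critical batch size*. It is $N^{1/2}$ for Lipschitz dynamics and $N^{1/3}$ for dynamics with a Lipschitz derivative. Under a boundary condition that all positive kernels satisfy, it falls to $N^{1/4}$ and then stops falling: for one fixed $C^\infty$ model with four observations, the TMF is accurate if and only if $B/N^{1/4}\to\infty$. The main tool is a curvature bound: a composition of $m$ smooth maps that are nonexpansive in a polyhedral norm has second derivative $O(\sqrt m)$.

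## 1 Introduction

Mean-field reinforcement learning (Yang et al., 2018) replaces a large population by one summary statistic. The TMF framework (Yang, 2026) extends this to populations in which a batch of $B$ agents acts at each step while the others follow a passive kernel. Its approximation theorem has a contraction hypothesis $\alpha<1$ and states an $O(1/\sqrt N)$ error independent of $B$.

Over a fixed number of steps, such a bound does hold. But in a fixed number of steps only an $O(B/N)$ fraction of the agents makes a decision. The game takes place over *sweeps* of $N/B$ steps, and on that scale the proof gives only $O(\sqrt N/B)$. This raises a question: can the batch be too small for the mean field to be right, even though $\alpha<1$?

It can. A nonlinear passive kernel can turn centered sampling noise into a systematic drift that overpowers the active agents. Contraction in a Euclidean norm would keep the error at $O(1/\sqrt B)$, but contraction in total variation does not. Our contributions:

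1. **Upper bound (Section 4.2).** We bound the error uniformly in time for every smoothness order (Theorem 4.3). For smooth kernels this lowers the sufficient batch size from $N^{1/2}$ to $N^{1/4}$.
2. **Matching lower bounds (Section 4.3).** Three observations suffice to attain the bound for all $N$ and $B$, under every policy (Theorem 4.4). The threshold $N^{1/4}$ is attained by a single $C^\infty$ model (Theorem 4.5).
3. **Exploitability (Section 4.4).** The same rate is the worst-case gain from deviating from a TMF equilibrium (Theorem 4.6).
4. **Curvature of long compositions (Appendix A).** For maps that are nonexpansive in a polyhedral norm, we improve the chain-rule bound $O(m)$ to $O(\sqrt m)$ (Lemma A.1).

## 2 Preliminaries

### 2.1 The Finite Population and the TMF Dynamic

Let $\mathcal O$ and $\mathcal A$ be finite sets of observations and actions. Let $\Delta$ be the simplex over $\mathcal O$, let $\|\cdot\|$ be the $\ell_1$ norm, and put $h=B/N$.

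Initial observations are i.i.d. with law $\mu_0$, and $\hat\mu_t$ is the empirical distribution at step $t$. At each step a fresh uniformly random batch $\mathcal B_t$ of size $B$ is drawn. An agent in the batch samples $a\sim\pi_t(\cdot|o,\hat\mu_t)$ and moves by $P(\cdot|o,a,\hat\mu_t)$. Every other agent moves by $P_0(\cdot|o,\hat\mu_t)$. Moves are independent given the batch and the past $\mathcal F_t$.

Define the *passive map* and the *active map* by
$$F(\mu)=\sum_o\mu(o)P_0(\cdot|o,\mu),\qquad G_t(\mu)=\sum_{o,a}\mu(o)\pi_t(a|o,\mu)P(\cdot|o,a,\mu).$$
The TMF dynamic and its *tracking error* are
$$\mu_{t+1}=T_t(\mu_t),\qquad T_t=(1-h)F+hG_t,\qquad \mathcal E_t=\mathbb E\|\hat\mu_t-\mu_t\|.\tag{1}$$

### 2.2 The Contraction Condition

Let $L_P,L_{P_0}$ be the $\ell_1$ Lipschitz constants of the kernels in $\mu$. Let $\rho_{P_0}$ be the largest total variation distance between two rows of $P_0(\cdot|\cdot,\mu)$, maximized over $\mu$. Define $\rho_P$ in the same way for the action-averaged kernel, maximizing also over policies. Yang (2026, Theorem 4.5 and Appendix D) assumes
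$$\alpha=h(\rho_P+L_P)+(1-h)(\rho_{P_0}+L_{P_0})<1$$
and obtains $\sup_t\mathcal E_t=O\big(N^{-1/2}/(1-\alpha)\big)$. The hypothesis holds for all $N$ and $B$ exactly when
$$\rho_{P_0}+L_{P_0}\le1,\qquad\rho_P+L_P<1.\tag{2}$$

If the first inequality is strict, the error is $O(1/\sqrt N)$, but all policies then produce trajectories within $O(B/N)$ of each other. So under (2), small batches can steer the population only in the case of equality. There $1-\alpha$ has order $B/N$, and the bound has order $\sqrt N/B$.

## 3 The TMF Game over Sweeps

As in Yang's rollout algorithm, an agent earns a reward only when it acts. We apply the discount $\gamma\in(0,1)$ once per sweep, so that payoffs have order one for every $B$. With $\beta=\gamma^h$, agent $i$ earns
$$J^i=\mathbb E\sum_{t\ge0}\beta^t\,\mathbf 1\{i\in\mathcal B_t\}\,r(o^i_t,a^i_t,\hat\mu_t),$$
where $|r|\le R_{\max}$ and $r$ is $L_r$-Lipschitz in $\mu$. Given a trajectory, the value function is the bounded solution of
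$$\begin{aligned}V_t(o)&=h\max_aQ_t(o,a)+(1-h)\beta\sum_{o'}P_0(o'|o,\mu_t)V_{t+1}(o'),\\ Q_t(o,a)&=r(o,a,\mu_t)+\beta\sum_{o'}P(o'|o,a,\mu_t)V_{t+1}(o').\end{aligned}\tag{3}$$
Yang's Bellman equation treats the agent as active at every step. Equation (3) also accounts for idle steps, and the two formulations agree when $B=N$.

**Definition 3.1 (Equilibrium and exploitability).** A policy $\pi_t(a|o)$ is a *TMF equilibrium* if it is supported on maximizers of $Q_t(o,\cdot)$, computed along the trajectory that it generates. Its *exploitability* $\epsilon_N$ is the supremum of the increase in $J^i$ over all history-dependent deviations of one agent.

Throughout, $\tau$ is an independent random time with $\mathbb P(\tau=t)=(1-\beta)\beta^t$. Its mean is a bounded number of sweeps.

## 4 Sharp Guarantees for TMF

### 4.1 Assumptions

**Assumption 4.1 (Stability).** On $\Delta$, the map $F$ is 1-Lipschitz and every $G_t$ is $\Lambda$-Lipschitz, with $\Lambda<1$.

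For policies of the form $\pi_t(a|o)$, this follows from (2) with $\Lambda=\rho_P+L_P$. It also allows feedback policies.

**Assumption 4.2 (Smoothness of order $s\ge1$).** For $s=1$ nothing is required. For $s>1$, put $k=\lceil s\rceil-1$. The derivatives of $F$ of orders $1,\dots,k$ are bounded by $H$, and $D^kF$ is $(s-k)$-Hölder with constant $H$.

For $s>2$ we also require a *margin*. Within the hyperplane $\{\sum_o\mu(o)=1\}$, the map $F$ extends to a convex set $\mathcal D\supseteq\Delta$ containing the closed $1/H$-neighborhood of $F(\Delta)$. The extension is 1-Lipschitz and obeys the same derivative bounds.

The margin holds with $\mathcal D=\Delta$ and $H$ large enough whenever the entries of $P_0$ are bounded away from zero. We assume no smoothness of the active kernel or the policy.

Define the *critical batch size* and the *rate* by
$$B_s=N^{1/(1+\min\{s,3\})},\qquad\mathcal R_s=\min\{1,\ B^{-1/2}+B_s/B\}.$$

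### 4.2 Finite-Population Approximation

**Theorem 4.3 (Upper bound).** *Under Assumptions 4.1 and 4.2, for all $1\le B\le N$,*
$$\sup_{t\ge0}\mathcal E_t\le C\,\mathcal R_s,$$
*where $C$ depends only on $|\mathcal O|,s,H,\Lambda$. The bound remains true if one agent follows an arbitrary strategy.*

The term $B^{-1/2}$ is the fluctuation accumulated over one sweep, and $B_s/B$ is the accumulated drift. The proof, in Appendix B, shows that the noise adds up like a martingale over blocks of up to $N/B_s^2$ steps.

### 4.3 The Critical Batch Size

Both terms are necessary. The two models below are defined in Section 6. They have $\rho_{P_0}=\rho_P=L_P=0$ and $L_{P_0}=1$, so they satisfy (2) with $\alpha=1-B/N$.

**Theorem 4.4 (Lower bound).** *For each $s\ge1$, the three-observation rectifier satisfies Assumptions 4.1 and 4.2 with constants independent of $N$ and $B$. There is $c=c(s,\gamma)>0$ such that, for all $1\le B\le N$ and every policy,*
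$$\mathbb P\big(\|\hat\mu_\tau-\mu_\tau\|\ge c\,\mathcal R_s\big)\ge c.$$

In particular, the rate $1/\sqrt N$ is guaranteed only if a constant fraction of the agents acts at each step. For $s\le3$ the rectifier is one fixed model. For $s>3$ it has a coefficient that depends on $N$. The next result shows that the exponent $1/4$ does not come from that dependence.

**Theorem 4.5 (A fixed smooth model).** *The four-observation rectifier does not depend on $N$ or $B$, and satisfies Assumptions 4.1 and 4.2 for every $s$. For each $\kappa>0$ there is $c=c(\kappa,\gamma)>0$ such that, for every policy,*
$$B\le\kappa N^{1/4}\quad\Longrightarrow\quad\mathbb P\big(\|\hat\mu_\tau-\mu_\tau\|\ge c\big)\ge c.$$
*Hence $\sup_t\mathcal E_t\to0$ along a sequence of pairs $(N,B)$ if and only if $B/N^{1/4}\to\infty$.*

The proofs are in Appendices C and D.

### 4.4 Exploitability

**Theorem 4.6 (Sharp exploitability).** *Under (2) and Assumption 4.2, every TMF equilibrium satisfies $\epsilon_N\le C\mathcal R_s$. Here $C$ depends only on $|\mathcal O|,s,H,\rho_P+L_P,\gamma,R_{\max},L_r$.*

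*Conversely, for all $1\le B\le N$, the three-observation rectifier admits a reward with $R_{\max},L_r\le1$ whose unique TMF equilibrium has $\epsilon_N\ge c(s,\gamma)\,\mathcal R_s$.*

The proof is in Appendix E. This theorem concerns policies planned along the trajectory, as in Definition 3.1. A policy that reads $\hat\mu_t$ may be less exploitable, but it cannot reduce the tracking error in Theorems 4.4 and 4.5.

**Remark 4.7 (Role of the norm).** Suppose Assumption 4.1 holds in a Euclidean norm. Orthogonality of the noise then shows that the mean squared errors $u_t$ satisfy $u_{t+1}\le(1-(1-\Lambda)h)^2u_t+C/N$. The error is therefore $O(B^{-1/2})$ without any smoothness. This applies when $|\mathcal O|=2$, so three observations is the minimum in Theorem 4.4.

## 5 Related Work

**Mean-field approximation in games.** The model and the question come from Yang (2026), whose argument gives the case $s=1$ of Theorem 4.3. For synchronous games, Saldi et al. (2018) prove approximate Nash properties, and Yardim et al. (2024) show that Lipschitz dynamics can make the approximation fail over long horizons. Our lower bounds hold although the population map is a strict contraction.

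**Propagation of chaos.** The standard argument sums one-step errors against Lipschitz constants (Del Moral, 2004; Vuckovic, 2026), which gives $\sqrt N/B$ here. Gast et al. (2018) obtain $1/N$ bias expansions for a fixed smooth synchronous model, and Allmeier and Gast (2022) treat a population in a fast environment. These results do not cover a contraction gap that vanishes with $N$.

**Noise-induced drift.** Noise is known to create drift along a manifold of equilibria (Katzenberger, 1991; Parsons and Rogers, 2015). For a smooth, exponentially attracting manifold, this drift has the order of the noise variance, here $1/N$. Our smooth examples use degenerate attraction to reach $N^{-3/4}$. Their fluctuation scale $N^{-1/4}$ is that of the critical Curie–Weiss model (Ellis and Newman, 1978).

**Stochastic approximation.** Chen et al. (2020) and Bravo and Cominetti (2022) analyze noisy fixed-point iterations in general norms without using smoothness of the map. A kink can produce a bias as large as the fluctuations (Zhang et al., 2024; Zhang and Xie, 2026), and nonlinearity can pass fast noise to a slow variable (Lamouri et al., 2026). Our example for $s=1$ uses this known mechanism. To our knowledge, the rates for $s>1$ and their saturation at $s=3$ are new.

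**Classical simulation.** Lemma A.1 borrows an idea from quantum metrology: write a parametrized channel as a mixture of fixed channels and bound the Fisher information of the weights (Matsumoto, 2010; Demkowicz-Dobrzański et al., 2012). We need a bound that stays uniform near all faces of a polytope. We obtain it from a barycentric subdivision and the inequality of Glaeser (1963) for nonnegative functions.

## 6 Examples

Both models use observations $0,+,-$, and the second adds an observation $*$. We use the coordinates
$$y=\mu(0)-\tfrac13,\qquad w=\mu(*),\qquad x=\mu(+)-\mu(-),$$
with $w=0$ in the first model. A difference of distributions with coordinates $(y,w,x)$ has $\ell_1$ norm
$$|y|+|w|+\max\{|x|,|y+w|\}.\tag{4}$$

Put $\ell_0=1/50$. Fix a smooth odd function $\chi$ with $\chi(u)=u$ for $|u|\le\ell_0$, with $|\chi|\le2\ell_0$, and with $\chi'$ compactly supported and valued in $[0,1]$. Write $\bar u=\chi(u)$.

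In both models $P_0(\cdot|o,\mu)=F(\mu)$ for every $o$. Active agents move to a fixed distribution whatever their action. The initial law has $y=w=x=0$, and the TMF trajectory has $y=x=0$ at all times.

### 6.1 The Three-Observation Rectifier

Active agents move to the uniform distribution. With $\delta=1/B_s$, let
$$F(y,x)=\big(\bar y-f(\bar y),\ \bar x+g(\bar y)\big),$$
$$\big(f(u),g(u)\big)=\begin{cases}\frac14\big(\operatorname{sgn}(u)|u|^s,\ |u|^s\big),&s\le3,\\[2pt] \frac14\big(u^3+\delta^2u,\ \delta u^2\big),&s>3.\end{cases}$$

Heuristically, for $s\le3$ the restoring force $f$ balances the noise when $|y|^{s+1}\approx1/N$, that is, when $|y|\approx\delta$. The even function $g$ then pushes $x$ upward by about $\delta^s$ per step. Over one sweep this adds up to $B_s/B$.

### 6.2 The Four-Observation Rectifier

Active agents move to the distribution with $(y,w,x)=(0,\frac13,0)$. With $\omega=\bar y^2+\bar w^2$, let
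$$F(y,w,x)=\big((1-\omega)\bar y,\ (1-\omega)\bar w,\ \bar x+\tfrac12\bar w\bar y^2\big).$$
The coefficient $\delta$ is now replaced by the share $w$, which the active agents themselves supply.

## 7 Conclusion

Over the time that agents need to act, the accuracy of the TMF is governed by the batch size. In the worst case $B$ must exceed a power of $N$ between $N^{1/4}$ and $N^{1/2}$, and the smoothness of the passive dynamics determines which power.

**Relation to existing practice.** Yang (2026) reports errors nearly independent of $B$ in a resource selection game. This is consistent with our results, since idle agents in that game do not move and so inject no noise.

**Future directions.** We have not removed the margin for $s>2$. Without it, our results place the critical batch size between $B_s$ and $N^{1/3}$. We have also not optimized the dependence on $|\mathcal O|$, or treated batches that are not uniformly random.

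## A Curvature of Long Compositions

**Lemma A.1.** *Fix a finite-dimensional normed space whose unit ball is a polytope, and let $2<s\le3$. Let $\nu_{k+1}=F_k(\nu_k)$ for $0\le k<m$. Suppose that on the ball of radius $\varrho$ about $\nu_k$, the map $F_k$ is 1-Lipschitz, $\|D^2F_k\|\le H$, and $D^2F_k$ is $(s-2)$-Hölder with constant $H$. Then*
$$\|D^2(F_{m-1}\circ\dots\circ F_0)(\nu_0)\|\le C\,m^{1/(s-1)},$$
*where $C$ depends only on the norm, $s$, $H$ and $\varrho$.*

*Proof.* Put $q=s-1\in(1,2]$ and $\vartheta=1-1/q$. Fix a unit vector $v$ and set
$$A_k=DF_k(\nu_k),\qquad v_k=A_{k-1}\cdots A_0v,\qquad M_k=D^2F_k(\nu_k)[v_k,\cdot\,].$$
Then $\|v_k\|\le1$. By the chain rule, we must bound the operator
$$\sum_{k<m}A_{m-1}\cdots A_{k+1}M_kA_{k-1}\cdots A_0.\tag{5}$$

Let $\mathcal K$ be the set of operators of norm at most one. It is closed under products. It is also a symmetric polytope, cut out by the inequalities $\langle v^*,Av'\rangle\le1$, where $v'$ and $v^*$ range over the vertices of the unit ball and of its dual. Write these inequalities as $l_i(A)\le1$. The *slacks* $\sigma_i=1-l_i$ take values in $[0,2]$ on $\mathcal K$.

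**Step 1: A small slack changes slowly.** The function $\phi(u)=\sigma_i(DF_k(\nu_k+uv_k))$ is nonnegative on $[-\varrho,\varrho]$, and $\phi'$ is $(q-1)$-Hölder with constant $H$. Expanding in the direction in which $\phi$ decreases gives
$$0\le\phi(0)-u|\phi'(0)|+Hu^q\qquad(0<u\le\varrho).$$
Take $u=\varrho(\phi(0)/2)^{1/q}$, or let $u\downarrow0$ if $\phi(0)=0$. We obtain
$$|l_i(M_k)|\le C\sigma_i(A_k)^\vartheta\quad\text{for all }i.\tag{6}$$

**Step 2: A mixture representation.** We drop the index $k$ and construct a random pair $(W,S)\in\mathcal K\times\mathbb R$ with
$$\mathbb EW=A,\qquad\mathbb ES=0,\qquad\mathbb E[SW]=M,\qquad\mathbb E|S|^q\le C.\tag{7}$$

The point $A$ lies in a simplex of the barycentric subdivision of $\mathcal K$. That is, there are faces $\mathcal K_0\subset\dots\subset\mathcal K_n=\mathcal K$ with $\dim\mathcal K_j=j$, and a probability vector $\lambda$, such that $A=\sum_j\lambda_jb_j$. Here $b_j$ is the mean of the uniform law $p_j$ on the vertices of $\mathcal K_j$. The $b_j$ form an affine basis of the operator space, so $M=\sum_j\lambda_j'b_j$ with $\sum_j\lambda'_j=0$. Put $\bar\lambda_j=\lambda_j+\dots+\lambda_n$.

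For $j\ge1$, the $j$th barycentric coordinate is an affine function that vanishes on the affine hull of $\mathcal K_{j-1}$. This hull is the common zero set of the slacks that vanish on $\mathcal K_{j-1}$. Hence the coordinate is a linear combination of those slacks. The coefficients are bounded, because there are finitely many chains of faces. Each of those slacks satisfies $\sigma_i(A)\le2\bar\lambda_j$. Taking linear parts and using (6) gives
$$|\lambda'_j|\le C\bar\lambda_j^{\vartheta}.$$
This also holds for $j=0$, since $\bar\lambda_0=1$ and $\sum_j\lambda_j'=0$.

Let $p=\sum_j\lambda_jp_j$ and $p'=\sum_j\lambda'_jp_j$. At a vertex that first appears in $\mathcal K_j$, we have $p\ge c\bar\lambda_j$ and $|p'|\le C\bar\lambda_j^\vartheta$. So $|p'|\le Cp^\vartheta$ at every vertex, and $p'=0$ wherever $p=0$.

Draw $W\sim p$ and set $S=p'(W)/p(W)$. The first three identities in (7) are immediate. For the last, each vertex with $p>0$ contributes at most $Cp^{1+(\vartheta-1)q}=C$.

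**Step 3: Cancellation.** Take the pairs $(W_k,S_k)$ independent. By (7), the operator (5) equals
$$\mathbb E\Big[\Big(\sum_kS_k\Big)W_{m-1}\cdots W_0\Big].$$
The product lies in $\mathcal K$, so the norm is at most $\mathbb E|\sum_kS_k|$. For independent centered variables and $1\le q\le2$, von Bahr and Esseen (1965) prove $\mathbb E|\sum_kS_k|^q\le2\sum_k\mathbb E|S_k|^q$. This gives the bound $Cm^{1/q}$. $\square$

## B Proof of Theorem 4.3

Assumption 4.2 for $s>3$ implies it for $s=3$, so we take $s\le3$. We bound the error over one block of steps and then sum over blocks.

**Step 0: The noise.** If an agent deviates, then whenever it is active we also draw for it an auxiliary move under $\pi$. This gives
$$\hat\mu_{t+1}=T_t(\hat\mu_t)+\xi_{t+1}+\zeta_{t+1},$$
where $T_t(\hat\mu_t)+\xi_{t+1}\in\Delta$ is the empirical distribution formed with the auxiliary move. Without a deviator, $\zeta=0$. For every $p\ge1$,
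$$\mathbb E[\xi_{t+1}|\mathcal F_t]=0,\qquad\mathbb E[\|\xi_{t+1}\|^p|\mathcal F_t]\le C_pN^{-p/2},\qquad\mathbb E[\|\zeta_{t+1}\|\,|\mathcal F_t]\le\frac{2h}N.\tag{8}$$

For the moment bound, first condition on the batch. We then have an average of $N$ independent bounded vectors. Its conditional mean is $F(\hat\mu_t)$ plus $1/N$ times a sum of $B$ bounded vectors sampled without replacement. The sub-Gaussian bounds of Hoeffding (1963) cover both kinds of sum.

**Step 1: The block estimate.** Put
$$m=\big\lfloor\min\{N^{(s-1)/(s+1)},\,1/h\}\big\rfloor,\qquad\varepsilon=\sqrt{m/N}.$$
We claim that for all $t$ and all $n\le m$,
$$\mathbb E\big\|\hat\mu_{t+n}-T_{t+n-1}\circ\dots\circ T_t(\hat\mu_t)\big\|\le C\varepsilon.\tag{9}$$
For $m=1$ this follows from (8). So assume $m\ge2$, which forces $s>1$ and $h\le1/2$.

Condition on $\mathcal F_t$ and relabel $t$ as $0$. Let $\nu_0=\hat\mu_0$, $\nu_{k+1}=T_k(\nu_k)$ and $e_k=\hat\mu_k-\nu_k$. Freeze the active map along this orbit by setting
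$$F_k(\mu)=(1-h)F(\mu)+hG_k(\nu_k).$$
These maps send $\Delta$ to itself, are 1-Lipschitz, and obey the derivative bounds of $F$. They satisfy $F_k(\nu_k)=\nu_{k+1}$ and
$$\|T_k(\hat\mu_k)-F_k(\hat\mu_k)\|\le h\|e_k\|.\tag{10}$$

**Step 2: The case $2\le s\le3$.** Let $\Phi_k=F_{n-1}\circ\dots\circ F_k$, with $\Phi_n$ the identity. We first show that $D\Phi_k$ is $Cm^{1/(s-1)}$-Lipschitz on $\Delta$.

For $s=2$, this follows by telescoping the product of Jacobians. For $s>2$, convexity of $\mathcal D$ shows that it contains the ball of radius $1/(2H)$ about each point of $F_j(\Delta)$. So Lemma A.1, for the $\ell_1$ norm on zero-sum vectors, bounds $D^2\Phi_{k+1}$ on $F_k(\Delta)$. Composing with $F_k$ adds at most $H$.

Now write
$$e_n=\sum_{k<n}\big[\Phi_{k+1}(\hat\mu_{k+1})-\Phi_{k+1}(F_k(\hat\mu_k))\big].$$
By (10) and Taylor's formula, the $k$th term equals $D\Phi_{k+1}(T_k(\hat\mu_k))\xi_{k+1}$ up to an error of norm at most
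$$Cm^{1/(s-1)}\|\xi_{k+1}\|^2+\|\zeta_{k+1}\|+h\|e_k\|.$$
The main terms are martingale differences with second moment $O(1/N)$. Hence
$$\mathbb E\|e_n\|\le C\varepsilon+C\frac{m^{s/(s-1)}}N+h\sum_{k<n}\mathbb E\|e_k\|.$$
The choice of $m$ gives $m^{s/(s-1)}/N\le\varepsilon$ and $hm\le1$. Gronwall's inequality yields (9).

**Step 3: The case $1<s<2$.** Put $A_k=DF_k(\nu_k)$ and $\bar A_k=\int_0^1DF_k(\nu_k+ue_k)\,du$. Both have norm at most one, and $\|\bar A_k-A_k\|\le H\|e_k\|^{s-1}$.

Let $Y_0=0$ and $Y_{k+1}=A_kY_k+\xi_{k+1}$. The $A_k$ are deterministic after our conditioning, so each $Y_k$ is a sum of martingale differences $d_j$. Burkholder's inequality states that $\|\sum_jd_j\|_{L^p}\le C_p(\sum_j\|d_j\|_{L^p}^2)^{1/2}$ for $p\ge2$. With (8), it gives $\|Y_k\|_{L^p}\le C_p\varepsilon$ for every $p$ and every $k\le m$.

Since $F_k(\hat\mu_k)-\nu_{k+1}=\bar A_ke_k$, we have
$$\|e_{k+1}-Y_{k+1}\|\le\|e_k-Y_k\|+H\|e_k\|^{s-1}\|Y_k\|+h\|e_k\|+\|\zeta_{k+1}\|.$$
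Hölder's inequality with exponents $1/(s-1)$ and $1/(2-s)$ gives
$$\mathbb E\big[\|e_k\|^{s-1}\|Y_k\|\big]\le C\varepsilon(\mathbb E\|e_k\|)^{s-1}\le C\varepsilon^{s-1}(\varepsilon+\mathbb E\|e_k\|).$$
Summing over $k$,
$$\mathbb E\|e_n\|\le C\varepsilon+Cm\varepsilon^s+(C\varepsilon^{s-1}+h)\sum_{k<n}\mathbb E\|e_k\|.$$
The choice of $m$ gives $m\varepsilon^{s-1}\le1$ and $hm\le1$. Gronwall's inequality again yields (9).

**Step 4: Summing over blocks.** Each $T_t$ is Lipschitz with constant $a=1-(1-\Lambda)h$. By (9),
$$\mathcal E_{t+n}\le a^n\mathcal E_t+C\varepsilon\qquad(n\le m).$$
Also $1-a^m\ge(1-\Lambda)hm/2$ and $\mathcal E_0\le C/\sqrt N$. Therefore
$$\sup_t\mathcal E_t\le\frac{C\varepsilon}{hm}=\frac{C\sqrt{N/m}}B\le\frac{C'\max\{B_s,\sqrt B\}}B.$$
Since $\mathcal E_t\le2$, the theorem follows. $\square$

## C Proof of Theorem 4.4

Let $x_t,y_t,w_t$ be the coordinates of $\hat\mu_t$. In both models $\|\hat\mu_t-\mu_t\|\ge|x_t|$, so it suffices to bound $|x_\tau|$ from below.

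### C.1 Tools Common to Both Models

Setting any coordinate to zero does not increase the norm (4). The Jacobian of the clipping map $(y,w,x)\mapsto(\bar y,\bar w,\bar x)$ is a convex combination of coordinate projections. So clipping is 1-Lipschitz.

In both models, each agent moves to each of $0,+,-$ with probability at least $1/6$. Let $z\in\{x,y\}$. Given $\mathcal F_t$, the variable $z_{t+1}$ is distributed as an average of $N$ independent variables, each bounded by 1 and with variance in $[1/6,1]$. The same is true of $z_0$, which is centered. The Paley–Zygmund inequality, applied conditionally to $z_t^2$, gives
$$\mathbb P(|z_t|\ge c/\sqrt N)\ge c\quad\text{for all }t.\tag{11}$$

For any bounded process $U_t$, shifting the geometric sum gives
$$\mathbb E[U_{\tau+1}-U_\tau]=\lambda\,\mathbb E[U_\tau-U_0],\qquad\lambda=\gamma^{-h}-1\le Ch.\tag{12}$$

**Lemma C.1 (Escape from zero).** *Given $K,c_0>0$ and $\gamma$, there are $\theta_0,c\in(0,1)$ with the following property. Let $z\in\{x,y\}$, $\ell>0$ and $\theta\ge h$, and suppose $v:=1/(N\ell^2\theta)\le1$. Put $Z_t=z_t/\ell$, and let $\tilde Z_t$ be its projection onto $[-1,1]$. Suppose that adapted processes $K_t\ge0$ and $b_t\in[0,1]$ satisfy $\mathbb EK_\tau^2\le K^2$ and*
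$$\mathbb E[Z_{t+1}|\mathcal F_t]\ge\tilde Z_t-\theta K_t|\tilde Z_t|+\theta b_t\quad\text{on }\{Z_t\ge-1\}.\tag{13}$$
*Then $\mathbb P(|z_\tau|\ge c\ell)\ge c$ in each of two cases: (i) $v=1$; (ii) $\mathbb Eb_\tau\ge c_0$ and $\theta\le\theta_0$.*

*Proof.* First let $\theta\le1$. Fix a smooth nondecreasing $\psi$ that is constant on $(-\infty,-1]$ and on $[1,\infty)$, with $\psi'(0)>0$ and $\psi''(0)>0$. The noise $\Xi=Z_{t+1}-\mathbb E[Z_{t+1}|\mathcal F_t]$ has conditional variance in $[v\theta/6,\theta]$. Its conditional third absolute moment is at most $C\theta^{3/2}$.

On $\{Z_t\ge-1\}$, (13) gives
$$\psi(Z_{t+1})\ge\psi(\tilde Z_t+\theta b_t+\Xi)-C\theta K_t|\tilde Z_t|.$$
Expand to second order at $\tilde Z_t$. Using $\psi(\tilde Z_t)=\psi(Z_t)$ and $\psi^{(j)}(\tilde Z_t)\ge\psi^{(j)}(0)-C|\tilde Z_t|$ for $j=1,2$, we get
$$\mathbb E[\psi(Z_{t+1})-\psi(Z_t)|\mathcal F_t]\ge\theta\big[c'(v+b_t)-C(1+K_t)|\tilde Z_t|-C\sqrt\theta\big].$$
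Taking $C\ge2c'$, this also holds on $\{Z_t<-1\}$, where the left side is nonnegative and $|\tilde Z_t|=1$.

By (12) and $\mathbb E|Z_0|\le\sqrt\theta$, the left side at time $\tau$ has mean at most $C\theta(\mathbb E|\tilde Z_\tau|+\sqrt\theta)$. The Cauchy–Schwarz inequality now gives
$$v+\mathbb Eb_\tau\le C(1+K)\big(\mathbb E|\tilde Z_\tau|\big)^{1/2}+C\sqrt\theta.$$
If $\theta\le\theta_0$ with $\theta_0$ small, this bounds $\mathbb E|\tilde Z_\tau|$ below in both cases. The claim follows because $|\tilde Z_\tau|\le1$.

It remains to treat case (i) with $\theta>\theta_0$. There $\ell\le(N\theta_0)^{-1/2}$, and (11) applies. $\square$

In both models,
$$\mathbb E[x_{t+1}|\mathcal F_t]=(1-h)(\bar x_t+g_t),$$
where $g_t\ge0$ is $g(\bar y_t)$ in the first model and $\frac12\bar w_t\bar y_t^2$ in the second. For $\varepsilon\in[B^{-1/2},1]$, take $z=x$, $\ell=\ell_0\varepsilon$ and $\theta=h/\ell_0^2$, so that $v=1/(B\varepsilon^2)\le1$. On $\{Z_t\ge-1\}$ we have $\bar x_t\ge\ell\tilde Z_t$. So (13) holds with $K_t=1$ and $b_t=\min\{1,(1-h)g_t/(\theta\ell)\}$.

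Case (i), with $\varepsilon=B^{-1/2}$, gives
$$\mathbb P(|x_\tau|\ge cB^{-1/2})\ge c.\tag{14}$$
Case (ii) shows that for each $c'>0$ there are $h_0,c>0$ such that, for $h\le h_0$,
$$\mathbb P(g_\tau\ge c'h\varepsilon)\ge c'\quad\Longrightarrow\quad\mathbb P(|x_\tau|\ge c\varepsilon)\ge c.\tag{15}$$

### C.2 The Three-Observation Rectifier

**Step 1: The assumptions.** On $[-2\ell_0,2\ell_0]$ we have $|g'|\le f'\le1$ almost everywhere. Take two clipped points whose values of $f$ differ by $D$ in absolute value. The map $(y,x)\mapsto(y-f(y),x+g(y))$ lowers their distance in $y$ by exactly $D$, and raises their distance in $x$ by at most $D$. By (4), $F$ is 1-Lipschitz.

Every entry of $F(\mu)$ is at least $1/4$, which gives the margin. The derivative bounds follow from the formulas, uniformly in $\delta\le1$. Finally, $G_t$ is constant, so $\Lambda=0$.

**Step 2: The coordinate $y$ spreads to scale $\delta$.** If $N$ is bounded or $B>B_s^2$, then $\mathcal R_s\le CB^{-1/2}$ and (14) proves the theorem. So assume $\delta\le\ell_0$ and $B\le B_s^2$, and put $\bar s=\min\{s,3\}$.

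Take $z=y$, $\ell=\delta$ and $\theta=1/(N\delta^2)=\delta^{\bar s-1}$. Then $\theta\ge h$ and $v=1$. The conditional mean of $y_{t+1}$ is $(1-h)(\bar y_t-f(\bar y_t))$, which is nondecreasing in $y_t$. Moreover $|f(u)|\le\theta|u|$ for $|u|\le\delta$. So (13) holds with $K_t=2$ and $b_t=0$, and Lemma C.1 gives $\mathbb P(|y_\tau|\ge c\delta)\ge c$.

**Step 3: The coordinate $x$ drifts.** By Step 2, $\mathbb P(g_\tau\ge c'\delta^{\bar s})\ge c'$ for some $c'>0$. Note that $\delta^{\bar s}=hB_s/B$.

If $h\le h_0$, apply (15) with $\varepsilon=\min\{1,B_s/B\}$, which is at least $B^{-1/2}$ and at least $\mathcal R_s/2$. If $h>h_0$, then $B_s/B\le\sqrt N/B\le CB^{-1/2}$, and (14) applies. In all cases,
$$\mathbb P(|x_\tau|\ge c\mathcal R_s)\ge c.\tag{16}$$
This proves the theorem. $\square$

## D Proof of Theorem 4.5

**Step 1: The assumptions.** The map $F$ sends $\Delta$ into itself and is smooth, with bounded derivatives, on the whole hyperplane. We take this hyperplane as $\mathcal D$. As before, $\Lambda=0$.

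Since clipping is 1-Lipschitz, it remains to bound the Jacobian of the polynomial part of $F$ on $[-2\ell_0,2\ell_0]^3$. We drop the bars and put
$$p=3y^2+w^2,\qquad p'=y^2+3w^2,\qquad n=2yw.$$
Then $p-|n|\ge\omega/2$ and $p'-|n|\ge\omega/2$, while $|wy|\le\omega/2$ and $y^2/2\le\omega/2$.

Up to sign, the extreme points of the ball of radius 2 for (4) are $(0,0,2)$, $(1,0,\pm1)$, $(0,1,\pm1)$ and $(1,-1,0)$. The Jacobian fixes the first and acts on the others as follows.

- It sends $(1,0,\pm1)$ to $(1-p,\,-n,\,\pm1+wy)$, whose norm is at most $1-p+|n|+1+\omega/2\le2$.
- It sends $(0,1,\pm1)$ to $(-n,\,1-p',\,\pm1+y^2/2)$, which is bounded in the same way.
- It sends $(1,-1,0)$ to $(1-a,\,-1+a',\,wy-y^2/2)$, where $a=p-n$ and $a'=p'-n$ are at least $\omega/2$. The norm is at most $2-a-a'+\max\{\omega,|a-a'|\}\le2$.

So $F$ is 1-Lipschitz, and Theorem 4.3 gives convergence when $B/N^{1/4}\to\infty$.

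Now let $B\le\kappa N^{1/4}$ and $\delta=N^{-1/4}$, so that $h\le\kappa\delta^3$. Constants may depend on $\kappa$ and $\gamma$. By (14), we may assume that $B$, and hence $N$, exceeds a constant $B_0$ chosen at the end.

**Step 2: The damping $\omega$ has order at most $\delta^2$.** The conditional mean of $(y_{t+1},w_{t+1})$ is $(1-h)(1-\omega_t)(\bar y_t,\bar w_t)+(0,h/3)$. Thus $U_t=y_t^2+w_t^2\ge\omega_t$ satisfies
$$\mathbb E[U_{t+1}|\mathcal F_t]\le U_t-\omega_t^2+h\sqrt{\omega_t}+h^2+1/N.$$
By (12) and $\mathbb EU_0\le1/N$,
$$\mathbb E\omega_\tau^2\le\kappa\delta^3(\mathbb E\omega_\tau^2)^{1/4}+C\delta^4.$$
Hence $\mathbb E\omega_\tau^2\le C\delta^4$.

**Step 3: The coordinate $y$ spreads to scale $\delta$.** Take $z=y$, $\ell=\delta$ and $\theta=\delta^2$, so that $v=1$. For large $N$ we have $\ell\le\ell_0$ and $\theta\ge h$. Then (13) holds with $K_t=1+\omega_t/\delta^2$ and $b_t=0$. Step 2 and Lemma C.1 give $c_1=c_1(\kappa,\gamma)\in(0,1)$ with
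$$\mathbb P(|y_\tau|\ge c_1\delta)\ge c_1.$$

**Step 4: The share $w$ is rarely small.** Fix $\eta\in(0,1]$, and now put
$$\ell=\eta h/\delta^2,\qquad\theta=h/\ell=\delta^2/\eta,\qquad u=\frac1{N\ell}=\frac\theta B.$$
Note that $\ell\le\kappa\delta$. For $B_0$ large in terms of $\eta$ and $\kappa$, we have $\ell\le\ell_0$, $\theta\le1$ and $h,u\le1/10$. Then $d_t=h+\omega_t+u$ is at most $1/2$.

Given $\mathcal F_t$, the count $Nw_{t+1}$ is distributed as a sum of independent Bernoulli variables. Using $1-e^{-u}\ge u(1-u)$,
$$\mathbb E[e^{-w_{t+1}/\ell}|\mathcal F_t]\le\exp\Big(-\frac{1-u}\ell\,\mathbb E[w_{t+1}|\mathcal F_t]\Big)\le e^{-\theta/4}\,e^{-(1-d_t)\bar w_t/\ell}.$$
For $W\ge0$ and $0\le d\le1/2$ we have $e^{-(1-d)W}\le e^{-W}+d$. Also $e^{-\bar w_t/\ell}\le e^{-w_t/\ell}+e^{-\ell_0/\ell}$. Applying (12) to $e^{-w_t/\ell}$ and using Step 2,
$$(1-e^{-\theta/4})\,\mathbb Ee^{-w_\tau/\ell}\le\lambda+\mathbb Ed_\tau+e^{-\ell_0/\ell}\le C\delta^2+\theta/B,$$
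with $C$ independent of $\eta$. Since $1-e^{-\theta/4}\ge\theta/8$, it follows that
$$\mathbb P(w_\tau<\ell)\le C(\eta+1/B).$$

**Step 5: The coordinate $x$ drifts.** Choose $\eta$ small and then $B_0$ large, so that the last probability is at most $c_1/2$. By Step 3, with probability at least $c_1/2$,
$$g_\tau=\tfrac12\bar w_\tau\bar y_\tau^2\ge\tfrac12\eta c_1^2h.$$
Enlarge $B_0$ so that $h\le h_0$. Then (15) with $\varepsilon=1$ gives $\mathbb P(|x_\tau|\ge c)\ge c$. $\square$

## E Proof of Theorem 4.6

**Step 1: Idle steps cost little.** Since $1-\beta\ge h(1-\gamma)$, we have $|V_t|\le R_{\max}/(1-\gamma)$. Let $D=\sup_t\max_{o,o'}|V_t(o)-V_t(o')|$. Equation (3) gives $D\le Ch+\rho_{P_0}D$. By (2),
$$L_{P_0}D\le(1-\rho_{P_0})D\le Ch.$$

**Step 2: The upper bound.** Let agent $i$ use any strategy while the others follow the equilibrium. Consider
$$\mathbb E\big[\mathbf 1\{i\in\mathcal B_t\}\,r(o_t^i,a_t^i,\hat\mu_t)+\beta V_{t+1}(o^i_{t+1})\,\big|\,\mathcal F_t\big].$$
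Replacing $\hat\mu_t$ by $\mu_t$ in $r$, $P$ and $P_0$ changes this quantity by at most
$$(hL_r+hL_PD+L_{P_0}D)\,\|\hat\mu_t-\mu_t\|\le Ch\,\|\hat\mu_t-\mu_t\|.$$
After the replacement it is at most $V_t(o_t^i)$, with equality if agent $i$ follows the equilibrium.

Multiply by $\beta^t$, take expectations and sum. Theorem 4.3, which allows one deviator, and the bound $h/(1-\beta)\le1/(1-\gamma)$ show that the errors total at most $C\mathcal R_s$. So every strategy earns at most $\mathbb EV_0(o_0^i)+C\mathcal R_s$, and the equilibrium earns at least $\mathbb EV_0(o_0^i)-C\mathcal R_s$.

**Step 3: The lower bound.** In the three-observation rectifier, let $\mathcal A=\{0,1\}$ and
$$r(o,a,\mu)=a\big(|\mu(+)-\mu(-)|-c\mathcal R_s/2\big),$$
with $c\le1$ as in (16). Actions do not affect transitions, and $\mu_t(+)=\mu_t(-)$ along the TMF trajectory. So the unique equilibrium always plays $0$ and earns zero.

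An agent that instead plays $1$ exactly when $|x_t|\ge c\mathcal R_s$ earns at least
$$\frac h{1-\beta}\cdot\frac{c\mathcal R_s}2\cdot\mathbb P(|x_\tau|\ge c\mathcal R_s)\ \ge\ \frac{c^2}{2\log(1/\gamma)}\,\mathcal R_s.\qquad\square$$
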